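# WHEN DOES MCMC-ADAM LEARN AN ENERGY-BASED MODEL? EXACT CONVERGENCE, MODE COLLAPSE AND THE CRITICAL BATCH SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Energy-based models are trained by feeding Adam the difference between a model mini-batch and a data mini-batch. We ask whether this maximizes the likelihood when the batch size $n$, the moment parameters $\beta,\rho$ and the stabilizer $\epsilon$ stay fixed. General bounds for Adam leave a nonzero error in this regime. We show that the answer is governed by a crossing constant $\kappa$, which measures how far the model and data laws of each feature are from being stochastically ordered. Every Boltzmann machine has $\kappa=0$, and Adam then converges at rate $\mathcal O(1/\sqrt T)$ with no error floor, even for $n=1$. For large $\kappa$, the critical batch size is $\kappa\sqrt\rho/\epsilon$ up to universal constants. Below it, we construct a well-specified five-state model with a convex objective on which, with exact sampling and from every initialization, the Kullback–Leibler divergence tends to infinity almost surely.

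## 1 INTRODUCTION

We consider maximum likelihood training of an energy-based model (EBM),

$$f^{\rm opt}:=\inf_{\theta\in\mathbb R^l}\big\{f(\theta):=\mathbb E_{z\sim p_{\rm data}}[-\log\mu_\theta(z)]\big\},\qquad \mu_\theta(z)\propto e^{\phi_\theta(z)}.\tag{1}$$

Write $X(\theta)=\nabla_\theta\phi_\theta(z^-)$ with $z^-\sim\mu_\theta$, and $Y(\theta)=\nabla_\theta\phi_\theta(z^+)$ with $z^+\sim p_{\rm data}$. If there are hidden variables, (1) uses the visible marginal, and $z^+$ is completed by sampling them from their conditional law. Then $\nabla f=\mathbb EX-\mathbb EY$, and the usual estimator is

$$g=\frac1n\sum_{j=1}^nX^{(j)}-\frac1n\sum_{j=1}^nY^{(j)}.\tag{2}$$

Anonymous (2026) analyze MCMC-ProxAdam, which combines Markov chain sampling with a proximal version of Adam (Kingma & Ba, 2015). They apply it, and its unregularized form MCMC-Adam, to (1). For fixed $n$, their Corollary 1 leaves a residual of order $1/(\gamma n)$, where $\gamma$ is the spectral gap. They remove it by letting $n$ grow with the budget. Their experiments keep $n=128$, and on two of three datasets they also fix the moment parameters, following Du & Mordatch (2019).

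For general noise, some residual is unavoidable. Reddi et al. (2018) use rare large gradients to send Adam to a wrong point, and Heilman & Mohanty (2026) give a further example with skewed gradients. Zhang et al. (2022; 2026) prove convergence to a neighborhood of stationarity, which is exact under a growth condition that makes the noise vanish at stationary points. Dereich & Jentzen (2024) identify the vector field that Adam follows. The closest work is Dereich et al. (2025). They bound the bias by $\mathcal O(\rho/n)$ for strongly convex problems with large $n$. For a quadratic problem with two-point data, they show that Adam finds the minimizer at every batch size exactly when the data are symmetric.

The estimator (2) has a structure that these analyses do not use. It is usually skewed, but when the model equals the data distribution its two halves have the same law, so it is exactly symmetric. The true parameter is therefore an equilibrium of Adam's mean update at every batch size. This raises the question:

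*With its batch size and moment parameters fixed, does MCMC-Adam actually learn the model?*

Table 1: Adam with fixed batch size and fixed moment parameters

| Refs. | Setting | Long-run behavior |
|---|---|---|
| Zhang et al. (2022; 2026) | finite sum, small $\rho$ | neighborhood; exact if noise vanishes |
| Dereich et al. (2025) | strongly convex, bounded iterates | distance $\mathcal O(\rho/n)$ |
| Dereich et al. (2025) | quadratic, symmetric data | exact |
| Anonymous (2026) | composite, MCMC | residual $\mathcal O(1/(\gamma n))$ |
| Corollary 1 | any Boltzmann machine, any $n$ | exact |
| Theorem 2 | EBM, $n\ge n_*(\kappa)$ | exact |
| Theorem 3 | a convex, well-specified EBM, $n\le\kappa\sqrt\rho/(12\epsilon)$ | $f\to\infty$ almost surely |

Our contributions are the following.

- **A formula for the mean update.** Each partial derivative of $f$ is the integral of a difference of two distribution functions. Adam's mean update is the same integral with a positive weight.
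- **Convergence without an error floor.** This holds for Boltzmann machines at every batch size, with arbitrary data and hidden units. It holds above a finite batch size for every nondegenerate, well-specified exponential family with bounded statistics.
- **Almost sure collapse and a sharp threshold.** Below the threshold, the true parameter can repel the iterates although the noise there is symmetric. Features with three values suffice.

## 2 THE MCMC-ADAM ALGORITHM

We use the parametrization of Anonymous (2026), in which the usual $\beta_1,\beta_2$ are $1-\beta,1-\rho$. Throughout,

$$0<\rho\le\beta\le1,\qquad 0<\epsilon\le1,\qquad \alpha_t=\alpha(t+1)^{-r}\quad\text{with }0<\alpha\le1,\ 0\le r\le1.$$

**Algorithm 1 (MCMC-Adam with independent chains).** Fix $\theta_0$ and set $m_{-1}=v_{-1}=0$. For $t=0,1,\dots$:

1. Draw $n$ model samples and $n$ data samples at $\theta_t$, and form $g_t$ by (2).
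2. Set $m_t=(1-\beta)m_{t-1}+\beta g_t$ and $v_t=(1-\rho)v_{t-1}+\rho g_t^2$.
3. Set $\theta_{t+1}=\theta_t-\alpha_tm_t/(\sqrt{v_t}+\epsilon)$, coordinatewise.

We make two standing assumptions. Here $W_1$ is the Wasserstein distance between laws on $\mathbb R$.

**(H1)** $f^{\rm opt}$ is finite, $X(\theta),Y(\theta)\in[0,1]^l$, and for all $i,\theta,\theta'$,
$$W_1(X_i(\theta),X_i(\theta'))+W_1(Y_i(\theta),Y_i(\theta'))\le L\|\theta-\theta'\|.$$

**(H2)** Given the past $\mathcal F_t$, the $2n$ samples in Step 1 are independent, and each is within total variation distance $\tau\le1$ of its target law.

Other bounded ranges reduce to $[0,1]$ by shifting the features and rescaling them together with $f$ and $\epsilon$. Suppose the model samples are endpoints of independent chains of length $n_b$, with absolute spectral gap at least $\gamma$ and initial chi-squared divergence at most $\chi^2$. Then they satisfy (H2) with $\tau\le\chi(1-\gamma)^{n_b}/2$.

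## 3 ANALYSIS OF THE MEAN UPDATE

Section 3.1 represents the mean update as a weighted integral. Section 3.2 uses this to decide when it is a descent direction. All proofs are in the appendix.

### 3.1 An Integral Representation

Let $a_k=\beta(1-\beta)^k$ and $b_k=\rho(1-\rho)^k$. For a history $x=(x_0,x_1,\dots)$ with entries in $[-1,1]$, put

$$|x|_b^2=\sum_kb_kx_k^2,\qquad U(x)=\frac{\sum_ka_kx_k}{|x|_b+\epsilon}.$$

Define $H_i(\theta)=\mathbb EU(x)$, where the $x_k$ are independent copies of $g_i$ under exact sampling at $\theta$. Up to sign, $H$ is the Adam vector field of Dereich & Jentzen (2024). Set

$$\Delta_i(\theta,s)=\mathbb P(X_i(\theta)>s)-\mathbb P(Y_i(\theta)>s),\qquad\text{so that}\qquad \partial_if(\theta)=\int_0^1\Delta_i(\theta,s)\,ds.$$

**Lemma 1.** *Under (H1), $H_i(\theta)=\int_0^1K_i(\theta,s)\Delta_i(\theta,s)\,ds$, where for all $s,s'\in[0,1]$,*

$$\max\Big\{\frac\epsilon4,\ \frac{\epsilon}{2(\epsilon^2+2(\partial_if)^2+3/n)}\Big\}\le K_i(\theta,s)\le\frac1\epsilon,\qquad |K_i(\theta,s)-K_i(\theta,s')|\le\frac{3\sqrt\rho}{n\epsilon^2}.$$

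### 3.2 The Crossing Constant and a Descent Inequality

By Lemma 1, $H_i$ can have the wrong sign only if the two distribution functions cross. We measure the crossing by

$$c_i(\theta)=\min\Big\{\int_0^1(\Delta_i)_+\,ds,\ \int_0^1(\Delta_i)_-\,ds\Big\}.$$

**(H3)** $\|c(\theta)\|\le\kappa\|\nabla f(\theta)\|$ for all $\theta$.

**Lemma 2.** *Let $\phi_\theta(z)=\phi_0(z)+\langle\theta,\mathsf T(z)\rangle$ with $\mathsf T(z)\in[0,1]^l$.*

*(i) If the state space is finite and each $\mathsf T_i$ takes at most two values, then (H1) and (H3) hold with $\kappa=0$, for any data and with or without hidden variables.*

*(ii) If there are no hidden variables, $p_{\rm data}=\mu_{\theta^*}$, and $\mathrm{Cov}_{\mu_{\theta^*}}(\mathsf T)$ is nonsingular, then (H1) and (H3) hold with some $\kappa<\infty$. Moreover, $\|\nabla f(\theta)\|\ge c_0\min\{\|\theta-\theta^*\|,1\}$ for some $c_0>0$.*

Case (i) includes fully visible, restricted and deep Boltzmann machines, and Potts models with indicator features.

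**Theorem 1.** *Assume (H1), (H3) and*

$$n\ge n_*(\kappa):=\min\Big\{\frac{24\kappa\sqrt\rho}{\epsilon^3},\ \max\Big\{\frac{48\kappa\sqrt\rho}{\epsilon},\frac{24\sqrt l}{\epsilon^4}\Big\}\Big\}.$$

*Then $\langle\nabla f(\theta),H(\theta)\rangle\ge\frac{\epsilon}{16}\|\nabla f(\theta)\|^2$ for all $\theta$.*

## 4 CONVERGENCE ANALYSIS

**Theorem 2.** *Assume (H1)–(H3) and $n\ge n_*(\kappa)$. There is a constant $C$, depending only on $l,L,\beta,\rho,\epsilon$, such that*

$$\frac{\sum_{t<T}\alpha_t\,\mathbb E\|\nabla f(\theta_t)\|^2}{\sum_{t<T}\alpha_t}\le C\,\frac{f(\theta_0)-f^{\rm opt}+\alpha+\sum_{t<T}\alpha_t^2}{\sum_{t<T}\alpha_t}+C\tau^2.\tag{3}$$

*If $\tau=0$ and $r\in(1/2,1]$, then $\nabla f(\theta_t)\to0$ almost surely. In case (ii) of Lemma 2, this implies $\theta_t\to\theta^*$.*

The last term in (3) is sampling error, and it decays exponentially in the chain length. Since $n_*(0)=0$, we obtain the following.

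**Corollary 1.** *In case (i) of Lemma 2, let $n\ge1$ be arbitrary, let $\alpha_t=T^{-1/2}$, and let (H2) hold with $\tau\le T^{-1/4}$. Then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2=\mathcal O(T^{-1/2})$.*

Chains of length $\gamma^{-1}\log(1+\chi T^{1/4})$ suffice for this value of $\tau$.

For $\kappa>0$, a batch-size condition is necessary. Put $y=\kappa/(3+2\kappa)\in(0,1/2)$ and

$$S=I+yN=\begin{pmatrix}1&y&0&y\\y&1&y&0\\0&y&1&y\\y&0&y&1\end{pmatrix},$$

where $N$ is the adjacency matrix of the four-cycle. On the states $\{0,1,2,3,4\}$, let $\mathsf T(0)=0$, and let $\mathsf T(z)$ be column $z$ of $S$ for $z\ge1$. For $0<\eta<1/4$, define

$$p_{\rm data}=(1-4\eta,\eta,\eta,\eta,\eta),\qquad \mu_\theta(z)\propto p_{\rm data}(z)\,e^{\langle\theta,\mathsf T(z)\rangle}.\tag{4}$$

The objective is strictly convex, and its minimizer $\theta^*=0$ fits the data exactly.

**Theorem 3.** *Model (4) satisfies (H1) and (H3) with constant $\kappa$. Suppose $n\le\kappa\sqrt\rho/(12\epsilon)$, and let $\eta$ be sufficiently small in terms of $\kappa,n,\beta,\rho,\epsilon$. Run Algorithm 1 with exact independent samples and $r\in(1/2,1]$. Then for every $\theta_0$, almost surely,*

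$$\liminf_{t\to\infty}\frac{\mathrm{KL}(p_{\rm data}\,\|\,\mu_{\theta_t})}{\sum_{s<t}\alpha_s}>0.$$

*In particular, $f(\theta_t)\to\infty$ and $\min_z\mu_{\theta_t}(z)\to0$.*

Let $n_{\rm crit}$ be the least integer such that, for every $n\ge n_{\rm crit}$, we have $\nabla f(\theta_t)\to0$ almost surely on every $l$-parameter model satisfying (H1) and (H3). Here sampling is exact and $r\in(1/2,1]$.

**Corollary 2.** *If $l\ge4$ and $\kappa\sqrt\rho\ge\sqrt l/(2\epsilon^3)$, then*

$$\frac{\kappa\sqrt\rho}{12\,\epsilon}<n_{\rm crit}\le\Big\lceil\frac{48\,\kappa\sqrt\rho}{\epsilon}\Big\rceil.$$

The states lost in Theorem 3 are rare. In higher dimension, the loss can affect almost all the data.

**Corollary 3.** *Under the conditions of Theorem 3, for every $\delta>0$ there is a finite product of copies of (4), with the same $\kappa$, on which $\liminf_t\|\mu_{\theta_t}-p_{\rm data}\|_{\rm TV}\ge1-\delta$ almost surely from every initialization.*

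## 5 CONSEQUENCES FOR EBM TRAINING

The mechanism in Theorem 3 is simple. Suppose states 1 and 3 each have excess probability $\delta$, and states 2 and 4 have the same deficit. Then $\partial_1f=(1-2y)\delta>0$, so $\theta_1$ should decrease. When the features are rare and $\epsilon$ is small, Adam responds almost equally to the values $1$ and $y$. It therefore sees a multiple of $\delta-2\delta<0$, and increases $\theta_1$.

For the values $\beta=1$, $\rho=10^{-3}$, $\epsilon=10^{-8}$ used by Anonymous (2026), the choice $y=1/4$ works for every $n\le3.9\times10^5$. This is a worst-case statement, since $\eta$ depends on these parameters. It does not show that collapse occurs in their experiments.

Corollary 1 depends on the matched form of (2). Three natural modifications destroy exactness, even for one binary feature.

**Proposition 1.** *In each of the following cases, there is a one-bit model whose minimizer is not a zero of the mean update.*

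*(a) The $n\ge2$ model samples are consecutive states of one stationary chain, with any prescribed absolute spectral gap $\gamma\in(0,1)$.*

*(b) The data mini-batch is replaced by the exact data expectation.*

*(c) A suitable penalty $\lambda|\theta|$ is added and handled by the proximal step. At $\theta>0$, the mean update is then the stationary mean of $(m+\lambda)/(\sqrt v+\epsilon)$.*

Case (a) is the sampling scheme stated in Algorithm 1 of Anonymous (2026). Independent chains thus remove a bias that no burn-in removes. Case (b) shows that reducing the variance can create a bias.

## 6 CONCLUSION

With matched independent batches, Adam converges without an error floor on Boltzmann machines at every batch size. With three-valued features, it can collapse almost surely on a convex, well-specified problem. The critical batch size is determined up to universal constants when $\kappa$ is large. For small positive $\kappa$, our two bounds agree in $\kappa$ and $\rho$ but differ in the power of $\epsilon$. The convergence results assume bounded features and no regularizer.

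# APPENDIX

## A PROOF OF RESULTS IN SECTION 3

### A.1 Proof of Lemma 1

For $v\ge0$ and $0\le b\le\rho$, let $\psi_{v,b}(x)=x/(R+\epsilon)$, where $R=\sqrt{v+bx^2}$. This function is odd. Reading $v/R$ as $0$ when $v=0$, we have

$$\psi'_{v,b}(x)=\frac{\epsilon+v/R}{(R+\epsilon)^2},\qquad \frac{\epsilon}{(R+\epsilon)^2}\le\psi'_{v,b}(x)\le\frac1\epsilon.\tag{5}$$

Since $v\le R^2$, the derivative of $(\epsilon+v/R)/(R+\epsilon)^2$ in $R$ has absolute value at most $3/(R+\epsilon)^2$. Also, $R$ is $\sqrt b$-Lipschitz in $x$. Hence $\psi'_{v,b}$ is $3\sqrt\rho/\epsilon^2$-Lipschitz.

Fix $\theta$ and $i$. The variable $V_k=\sum_{j\ne k}b_jx_j^2$ is independent of $x_k$, and

$$H_i=\sum_ka_k\,\mathbb E\,\psi_{V_k,b_k}(x_k).\tag{6}$$

We use Lindeberg's replacement method. Write $nx_k=\sum_jX^{(j)}-\sum_jY^{(j)}$, omitting the index $i$, and let $\bar Y^{(j)}$ be further independent copies of $Y_i$. If every $X^{(j)}$ is replaced by $\bar Y^{(j)}$, the sum becomes symmetric and the expectation in (6) vanishes. Put

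$$Z_j=\sum_{j'<j}X^{(j')}+\sum_{j'>j}\bar Y^{(j')}-\sum_{j'=1}^nY^{(j')}.$$

For $h\in C^1$, we have $\mathbb Eh(X_i)-\mathbb Eh(Y_i)=\int_0^1h'\Delta_i\,ds$. Replacing one variable at a time therefore gives the representation, with

$$K_i(\theta,s)=\sum_ka_k\,\frac1n\sum_{j=1}^n\mathbb E\,\psi'_{V_k,b_k}\Big(\frac{s+Z_j}{n}\Big).\tag{7}$$

The upper bound and the oscillation bound follow from the properties of $\psi'$. Since $|s+Z_j|\le n$, we have $R\le1$ in (7), which gives $K_i\ge\epsilon/4$.

Finally, each $x_j$ and each $(s+Z_j)/n$ has variance at most $1/(2n)$ and mean at most $|\partial_if|+1/n$ in absolute value. Thus $\mathbb ER^2\le2(\partial_if)^2+3/n$. By (5) and Jensen's inequality, $\mathbb E\psi'\ge\epsilon/(2\epsilon^2+2\mathbb ER^2)$. ∎

### A.2 Proof of Lemma 2

For any event $E$, the gradient $\nabla_\theta\mu_\theta(E)=\mathrm{Cov}_{\mu_\theta}(\mathbf 1_E,\mathsf T)$ has norm at most $\sqrt l$. The same holds for the conditional laws of hidden variables. On $[0,1]$, $W_1$ is at most the total variation distance. In both cases $f$ is a Kullback–Leibler divergence plus a constant, so (H1) holds.

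In case (i), $\Delta_i$ is constant between the two values of $\mathsf T_i$ and zero elsewhere. Hence $c_i=0$.

In case (ii), $f$ has a continuous, positive definite Hessian. Strong convexity on the unit ball about $\theta^*$, together with monotonicity of the derivative along rays, gives the gradient bound. Moreover,
$$c_i\le\int_0^1|\Delta_i|\,ds=W_1(X_i(\theta),X_i(\theta^*))\le\min\{L\|\theta-\theta^*\|,1\}.$$
The two bounds give (H3). ∎

### A.3 Proof of Theorem 1

Let $k_i=\inf_sK_i(\theta,s)$, $k=\min_ik_i$ and $\delta=3\sqrt\rho/(n\epsilon^2)$. If $\partial_if\ge0$, then $c_i=\int(\Delta_i)_-$, and Lemma 1 gives
$$H_i\ge k_i\int(\Delta_i)_+-(k_i+\delta)\int(\Delta_i)_-=k_i\,\partial_if-\delta c_i.$$
The case $\partial_if\le0$ is symmetric. Therefore

$$\langle\nabla f,H\rangle\ge k\|\nabla f\|^2-\delta\|c\|\,\|\nabla f\|.\tag{8}$$

If $n\ge24\kappa\sqrt\rho/\epsilon^3$, then $\delta\kappa\le\epsilon/8$, and $k\ge\epsilon/4$ proves the claim. Otherwise $n\ge48\kappa\sqrt\rho/\epsilon$ and $n\ge24\sqrt l/\epsilon^4$, and there are two cases.

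- If $\|\nabla f\|>\epsilon$, then $\delta\|c\|\le\delta\sqrt l\le\epsilon^2/8\le\epsilon\|\nabla f\|/8$. Again $k\ge\epsilon/4$ suffices.
- If $\|\nabla f\|\le\epsilon$, then $3/n\le\epsilon^2$ gives $k\ge1/(8\epsilon)$, while $\delta\kappa\le1/(16\epsilon)$. So (8) is at least $\|\nabla f\|^2/(16\epsilon)\ge\epsilon\|\nabla f\|^2/16$. ∎

## B PROOF OF RESULTS IN SECTION 4

### B.1 Key Lemmas

Lemma B.1 reduces Adam to a stochastic approximation driven by $H$. It applies the Poisson equation method (Benveniste et al., 1990) to gradient histories, the state description used by Dereich & Jentzen (2024).

**Lemma B.1.** *Under (H1) and (H2), $H$ is bounded and Lipschitz. There are $\mathcal F_t$-measurable points $\tilde\theta_t$ with $\|\tilde\theta_t-\theta_t\|\le C\alpha_t$ and*

$$\tilde\theta_{t+1}=\tilde\theta_t-\alpha_t\big(H(\tilde\theta_t)+\xi_t+e_t\big),$$

*where $\xi_t,e_t$ are $\mathcal F_{t+1}$-measurable, $\mathbb E[\xi_t\mid\mathcal F_t]=0$, $\|\xi_t\|\le C$ and $\|e_t\|\le C(\alpha_t+\tau+1/(t+1))$. The constant $C$ depends only on $l,L,\beta,\rho,\epsilon$.*

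*Proof.* We work one coordinate at a time. Since $\rho\le\beta$, we have $\sum_ka_k^2/b_k\le\beta/\rho$, omitting zero terms. So the numerator of $U$ is a bounded linear functional for $|\cdot|_b$. The map $x\mapsto x/(|x|_b+\epsilon)$ has derivative
$$\frac{I}{|x|_b+\epsilon}-\frac{x\otimes x}{|x|_b(|x|_b+\epsilon)^2},$$
which is bounded and Lipschitz on the unit ball. Hence so is $DU$.

Put $q=\sqrt{1-\rho}$. Two histories sharing their first $k$ entries $u$ are within distance $2q^k$. Thus $u\mapsto U(u,x)-U(u,x')$ is bounded by $Cq^k$ and is $Cq^k$-Lipschitz in each entry.

Let $Q_\theta$ be the Markov operator that prepends an exact gradient sample at $\theta$. Then

$$Q_\theta^{k+1}U(x)-Q_\theta^kU(x)=\mathbb E\big[U(u,u',x)-U(u,x)\big],\tag{9}$$

where $(u,u')$ consists of $k+1$ independent samples. The integrand is bounded by $Cq^k$ and is $Cq^k$-Lipschitz in each sample. By (H1), the law of one sample is $L$-Lipschitz in $\theta$ for $W_1$. So (9) is $C(k+1)q^k$-Lipschitz in $\theta$.

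Since $Q_\theta^kU\to H(\theta)$, summation shows that $H$ and
$$\Gamma_\theta=\sum_{k\ge0}\big(Q_\theta^kU-H(\theta)\big)$$
are bounded and Lipschitz in $\theta$, uniformly in the history. The $k$th summand is $Cq^k$-Lipschitz in $x_0$, so $\Gamma_\theta$ is Lipschitz in $x_0$. Writing $\bar\Gamma_\theta=Q_\theta\Gamma_\theta$, we have $U=H(\theta)+\Gamma_\theta-\bar\Gamma_\theta$.

Now collect the coordinates into vectors. With $\mathbf g_t=(g_t,\dots,g_0,0,\dots)$, Step 3 reads $\theta_{t+1}=\theta_t-\alpha_tU(\mathbf g_t)$. Define

$$\tilde\theta_t=\theta_t-\alpha_t\bar\Gamma_{\theta_t}(\mathbf g_{t-1}),\qquad \xi_t=\Gamma_{\theta_t}(\mathbf g_t)-\mathbb E[\Gamma_{\theta_t}(\mathbf g_t)\mid\mathcal F_t].\tag{10}$$

By (H2), the conditional law of each coordinate of $g_t$ is within $2\tau$ of the exact law in $W_1$. The conditional expectation in (10) is therefore $\bar\Gamma_{\theta_t}(\mathbf g_{t-1})+\mathcal O(\tau)$. Substitution gives

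$$\tilde\theta_{t+1}-\tilde\theta_t=-\alpha_t\big(H(\theta_t)+\xi_t+\mathcal O(\tau)\big)+\alpha_t\bar\Gamma_{\theta_t}(\mathbf g_t)-\alpha_{t+1}\bar\Gamma_{\theta_{t+1}}(\mathbf g_t).$$

The last difference is $\mathcal O(\alpha_t^2+\alpha_t/(t+1))$, and $H(\theta_t)=H(\tilde\theta_t)+\mathcal O(\alpha_t)$. ∎

Adam's total response to one isolated feature value $s\ge0$ is $\Lambda(s)/n$, where

$$\Lambda(s)=n\sum_ka_k\psi_{0,b_k}(s/n)=\sum_k\frac{a_k\,s}{\epsilon+\sqrt{b_k}\,s/n}.$$

Although $2y<1$, Adam can reverse this inequality.

**Lemma B.2.** *If $n\le\kappa\sqrt\rho/(12\epsilon)$, then $2\Lambda(y)>\Lambda(1)$.*

*Proof.* Put $D=\sqrt\rho/(n\epsilon)$, so that $1/y=2+3/\kappa\le2+D/4$. Let $R=(1-\rho)^{k/2}$, where $k$ is random with law $(a_k)$. Then $\epsilon\Lambda(s)=\mathbb E[(1/s+DR)^{-1}]$, and

$$\epsilon\big(2\Lambda(y)-\Lambda(1)\big)\ge D\,\mathbb E\big[(R-\tfrac14)\,\omega(R)\big],\qquad \omega(R)=\frac1{(2+D/4+DR)(1+DR)}.$$

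For $0<R\le1$, we have $\omega(1)\le\omega(R)\le5\omega(1)/R$. Since $\rho\le\beta$, we also have $\mathbb P(R\le s)\le\mathbb P((1-\beta)^k\le s^2)\le s^2$. Thus $R$ stochastically dominates the law with density $2s$ on $[0,1]$. It follows that

$$\frac{\mathbb E[(R-\frac14)\omega(R)]}{\omega(1)}\ge\mathbb E(R-\tfrac14)_+-5\,\mathbb E\frac{(\frac14-R)_+}{R}\ge\frac5{12}-\frac5{16}>0.\qquad∎$$

We use one external result. It is a special case of Raimond & Tarrès (2023, Theorem 2.2.4), which extends Pemantle (1990).

**Lemma B.3.** *Let $w_{t+1}=w_t+\alpha_t(F(w_t)+\xi'_t+e'_t)$ be adapted to $(\mathcal F_t)$, with deterministic $\alpha_t>0$ and $\sum_t\alpha_t^2<\infty$. Suppose the $\xi'_t$ are uniformly bounded martingale differences and $\sum_t\|e'_t\|^2<\infty$. Let $F$ be $C^2$ near $0$ with $F(0)=0$, and let $DF(0)$ be symmetric with an eigenvector $u$ of positive eigenvalue. If $\liminf_t\mathbb E[\langle u,\xi'_t\rangle^2\mid\mathcal F_t]>0$ almost surely on $\{w_t\to0\}$, then $\mathbb P(w_t\to0)=0$.*

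### B.2 Proof of Theorem 2

By (H1), $\nabla f$ is bounded and $\sqrt l\,L$-Lipschitz. Lemma B.1, Theorem 1 and Young's inequality give

$$\mathbb E[f(\tilde\theta_{t+1})\mid\mathcal F_t]\le f(\tilde\theta_t)-\frac{\epsilon}{32}\alpha_t\|\nabla f(\tilde\theta_t)\|^2+C\alpha_t\big(\alpha_t+\tau^2+(t+1)^{-2}\big).$$

Summing and using $\|\tilde\theta_t-\theta_t\|\le C\alpha_t$ proves (3).

If $\tau=0$ and $r\in(1/2,1]$, then $\sum_t\alpha_t\|\nabla f(\theta_t)\|^2<\infty$ almost surely, while $\sum_t\alpha_t=\infty$. Hence $\liminf_t\|\nabla f(\theta_t)\|=0$. The gradient changes by $\mathcal O(\alpha_t)$ per step, so each passage of its norm from above $2\delta$ to below $\delta$ adds at least $\delta^3/C$ to the convergent sum. There are finitely many such passages for each $\delta>0$. Thus $\nabla f(\theta_t)\to0$. The last assertion follows from Lemma 2(ii). ∎

### B.3 Proof of Theorem 3

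Let $p=(\mu_\theta(z))_{z=1}^4$ and $d=p-\eta\mathbf 1$. Indices in $\{1,\dots,4\}$ are read cyclically.

**Step 1: the assumptions.** Lemma 2(ii) gives (H1). We have

$$\Delta_i(\theta,s)=\sum_{z=1}^4d_z\mathbf 1\{S_{iz}>s\}.\tag{11}$$

This equals $d_{i-1}+d_i+d_{i+1}$ on $[0,y)$ and $d_i$ on $[y,1)$. Thus $c_i\le y|d_{i-1}+d_i+d_{i+1}|$, and $\|c\|\le3y\|d\|$. Also $\|\nabla f\|=\|Sd\|\ge(1-2y)\|d\|$. So (H3) holds with $3y/(1-2y)=\kappa$.

**Step 2: the mean dynamics.** By Lemma 1 and (11), $H=Md$, where $M_{iz}=\int_0^{S_{iz}}K_i\,ds$. Entrywise, $\epsilon S/4\le M\le S/\epsilon$. As $(p,\eta)\to0$, the variables $V_k$ and $Z_j$ in (7) tend to zero in probability. Bounded convergence gives

$$M\to M_0:=\Lambda(1)I+\Lambda(y)N.\tag{12}$$

The matrix $A=SM_0$ is symmetric. Its eigenvalues are $(1+2y)(\Lambda(1)+2\Lambda(y))$, then $\Lambda(1)$ twice, and $(1-2y)(\Lambda(1)-2\Lambda(y))$. The last one is negative by Lemma B.2 and has eigenvector $u=(1,-1,1,-1)$. In particular, $A$ is invertible.

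Change variables to $w=S\theta$, with drift $F(w)=-SH(S^{-1}w)=-SMd$. Put $x_z=e^{w_z}-1$ and $Z=1+\eta\sum_zx_z$. Then

$$p_z=\frac{\eta e^{w_z}}{Z},\qquad d=\frac\eta Z\big(I-\eta\mathbf 1\mathbf 1^\top\big)x.\tag{13}$$

All entries of $S^2$ are at least $2y^2$, and its row sums are at most $4$. Hence $F_z\le-\frac12\epsilon y^2\|p\|_1+4\eta/\epsilon$. Define $B$ by $e^B=32/(\epsilon y)^2$, and take $\eta\le e^{-B}$. If $\max_zw_z\ge B$, then $\|p\|_1\ge\eta e^B/2$. Therefore

$$\max_zw_z\ge B\quad\Longrightarrow\quad F_z(w)\le-4\eta/\epsilon\ \text{ for all }z.\tag{14}$$

Let $\Omega=\{w:\max_zw_z\le B+1\}$, which does not depend on $\eta$. As $\eta\to0$, we have $p\to0$ and $Z\to1$ uniformly on $\Omega$. By (12) and (13),

$$F(w)=-\eta\,(A+E(w))\,x,\qquad \sup_\Omega\|E\|\to0\ \text{ as }\eta\to0.\tag{15}$$

Without $E$, this is a competitive Lotka–Volterra system in logarithmic coordinates (see Hofbauer & Sigmund, 1998).

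Define $\mathcal L(w)=-\frac12w^\top A^{-1}w$ and $\sigma(w)=\|w\|_\infty(1-e^{-\|w\|_\infty})$. We have $\langle w,x\rangle\ge\sigma(w)$. On $\Omega$, we also have $\|w\|_\infty\|x\|_\infty\le e^{B+1}\sigma(w)$. For small $\eta$, it follows that

$$\langle\nabla\mathcal L,F\rangle=\eta\big(\langle w,x\rangle+w^\top A^{-1}Ex\big)\ge\tfrac\eta2\,\sigma(w)\quad\text{on }\Omega.\tag{16}$$

**Step 3: convergence to zero or escape.** The series $\sum_t\alpha_t(\xi_t+e_t)$ converges almost surely. Set
$$\hat w_t=S\tilde\theta_t-S\sum_{j\ge t}\alpha_j(\xi_j+e_j).$$
Then $\hat w_t-S\theta_t\to0$ and $\hat w_{t+1}=\hat w_t+\alpha_t(F(\hat w_t)+o(1))$. We argue along one such path.

By (14), $\sum_t\alpha_t=\infty$ and $\alpha_t\to0$, the sequence eventually stays in $\Omega$. Write $\mathcal L_t=\mathcal L(\hat w_t)$. By (16), for each $\delta>0$ there is $c_\delta>0$ such that, for all large $t$,

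$$\|\hat w_t\|\ge\delta\quad\Longrightarrow\quad\mathcal L_{t+1}-\mathcal L_t\ge c_\delta\,\alpha_t\|\hat w_t\|.\tag{17}$$

Suppose first that $\limsup_t\mathcal L_t\le0$. By (17), the sequence visits each ball $\{\|w\|<\delta\}$ infinitely often, and $\mathcal L_t$ can eventually decrease only from inside that ball. Thus $\liminf_t\mathcal L_t\ge-C\delta^2$ for every $\delta$, so $\mathcal L_t\to0$. Since steps are $\mathcal O(\alpha_t)$, each late passage from $\|\hat w_t\|\ge2\delta$ to $\|\hat w_t\|<\delta$ raises $\mathcal L_t$ by at least $c_\delta\delta^2/C$. There are finitely many such passages, so $\hat w_t\to0$.

Suppose instead that $\limsup_t\mathcal L_t>0$. Since $\mathcal L(w)\le C\|w\|^2$, (17) shows that $\mathcal L_t$ eventually stays above a positive constant and satisfies $\mathcal L_{t+1}\ge\mathcal L_t+c'\alpha_t\sqrt{\mathcal L_t}$ for some $c'>0$. So $\sqrt{\mathcal L_t}$, and hence $\|\hat w_t\|$, grows at least in proportion to $\sum_{s<t}\alpha_s$. Whenever $\max_zw_z\le B+2$,
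$$\mathrm{KL}(p_{\rm data}\,\|\,\mu_\theta)=\log Z-\eta\sum_zw_z\ge\eta\|w\|_\infty-C.$$
This gives the conclusion of the theorem in the second case.

**Step 4: convergence to zero has probability zero.** We apply Lemma B.3 to $S\tilde\theta_t$, with $\xi'_t=-S\xi_t$ and $e'_t=-Se_t$.

For model (4), (9) is the expectation of a function bounded by $Cq^k$ under a product law with $n(k+1)$ factors $\mu_\theta$. Its derivatives of order $j$ in $\theta$ are $\mathcal O((k+1)^jq^k)$. Summing over $k$ shows that $F$ is smooth.

By (15), $F(0)=0$. The map $F$ commutes with the symmetries of the four-cycle, so $DF(0)$ is a symmetric circulant matrix and $u$ is an eigenvector. By (15), $DF(0)/\eta\to-A$ as $\eta\to0$. The corresponding eigenvalue is therefore positive for small $\eta$.

It remains to bound the noise from below. We have $\langle u,S\xi_t\rangle=(1-2y)\langle u,\xi_t\rangle$. At $\theta=0$, fresh gradients are symmetric, so they contribute nothing to the numerator in $Q_0^kU$. Consequently, for any past history $\mathbf g$ and $s\in[-1,1]$,

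$$\Gamma_{0,i}(s,\mathbf g)-\Gamma_{0,i}(-s,\mathbf g)=2\zeta_i(s),\qquad \zeta_i(s)=\sum_ka_k\,\mathbb E\,\psi_{V'_k,b_k}(s).$$

Here $V'_k\le1-b_k$ collects the weighted squares of all entries other than $s$. By (5), $\zeta_i$ is odd and $\zeta_i'\ge\epsilon/4$.

Consider the gradient values $g^z=u_z(\mathsf T(z)-\mathsf T(z+1))/n$ for $z=1,\dots,4$. The product $u_ig_i^z$ equals $(1-y)/n$ for $i=z,z+1$, and equals $-y/n$ otherwise. Therefore

$$\sum_{z}\sum_iu_i\zeta_i(g_i^z)=2\sum_i\Big[\zeta_i\Big(\frac{1-y}n\Big)-\zeta_i\Big(\frac yn\Big)\Big]\ge\frac{2\epsilon(1-2y)}{n}.$$

For every past history, there is thus a $z$ for which the outcomes $g^z$ and $-g^z$ give values of $\langle u,\Gamma_0\rangle$ differing by at least $\epsilon(1-2y)/n$.

These outcomes occur when one model sample and one data sample occupy the states $z,z+1$ in the appropriate order and all other samples equal $0$. Their probabilities are bounded below for $\theta$ near $0$. Also, $\Gamma_\theta\to\Gamma_0$ uniformly as $\theta\to0$. By (10), the conditional variance of $\langle u,\xi_t\rangle$ is bounded below whenever $\theta_t$ is near $0$. Lemma B.3 now excludes the first case of Step 3. ∎

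### B.4 Proof of Corollaries 2 and 3

Under the hypothesis of Corollary 2, $n_*(\kappa)\le48\kappa\sqrt\rho/\epsilon$, so Theorem 2 gives the upper bound. For the lower bound, append $l-4$ independent, well-specified bits to (4). This preserves (H1) and (H3), and does not change the dynamics of the first four coordinates. Apply Theorem 3 with $n=\lfloor\kappa\sqrt\rho/(12\epsilon)\rfloor$ if this is at least one; otherwise the bound is trivial. Then $\|\theta_t\|\to\infty$, and Lemma 2(ii) shows that $\nabla f(\theta_t)\not\to0$.

For Corollary 3, take $J$ independent copies of (4), with $\eta\le1/5$. Summing squares over the blocks shows that (H3) holds with the same $\kappa$. Adam acts separately on each block, so Theorem 3 applies to all of them. Let $E_t$ be the set of configurations in which some block occupies its least likely state under $\mu_{\theta_t}$. Then $\mu_{\theta_t}(E_t)\to0$ almost surely, whereas $p_{\rm data}(E_t)\ge1-(1-\eta)^J$. Choose $J$ with $(1-\eta)^J\le\delta$. ∎

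## C PROOF OF PROPOSITION 1

Let $z\in\{0,1\}$ and $\mathsf T(z)=z$. We let a probability $\eta$ tend to zero. Formula (6) holds in all three cases, with $V_k\to0$ in probability. The definition of $\Lambda$ gives $\Lambda(1)<1/\epsilon$, and $\Lambda(j)<j\Lambda(1)$ for $j\ge2$.

(a) Let $p_{\rm data}(1)=\eta$. Use the chain that resamples from $\mu_\theta$ with probability $\gamma$ and otherwise stays in place. At the minimizer, the model batch contains $j\ge1$ ones with probability $\eta\pi_j+\mathcal O(\eta^2)$, where $\sum_jj\pi_j=n$ and $\pi_n\ge(1-\gamma)^{n-1}>0$. The data batch contains a single one with probability $n\eta+\mathcal O(\eta^2)$. Hence
$$H/\eta\to\frac1n\sum_j\pi_j\Lambda(j)-\Lambda(1)<0.$$

(b) Again let $p_{\rm data}(1)=\eta$. At the minimizer, $g=1/n-\eta$ with probability $n\eta+\mathcal O(\eta^2)$, and $g=-\eta$ with probability $1-n\eta+\mathcal O(\eta^2)$. Hence $H/\eta\to\Lambda(1)-1/\epsilon<0$.

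(c) Let $\mu_0(1)=\eta/2$, $p_{\rm data}(1)=2\eta$ and $\lambda=\eta$. The minimizer of $f+\lambda|\theta|$ is positive and satisfies $\mu_\theta(1)=\eta$. The mean update there, divided by $\eta$, tends to $-\Lambda(1)+1/\epsilon>0$.

In each case, the mean update at the minimizer is nonzero for small $\eta$. ∎
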